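# How Many Features Can Pass a Metric Dependence Screen? Sharp Sum Rules for Explained Fréchet Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric dependence screening ranks features by the share of Fréchet variation they explain. Its theory shows that strong features are kept, but puts no limit on how many features can be strong. We find that limit for object valued responses. Among complete geodesic spaces, the scores of independent features always sum to at most one if and only if the space has nonpositive curvature. In every such space, the scores of jointly Gaussian features sum to at most the largest eigenvalue of their correlation matrix, and overlapping groups of independent inputs obey a Shearer type bound. These constants are optimal and require no smoothness, dimension or entropy condition. Pairwise dependence alone does not give such bounds: in a suitable nonpositively curved space, arbitrarily many pairwise independent features each explain a quarter of the variation. The proof rests on a monotonicity property of alternating conditional Fréchet means. It also yields size control for the screened set and sharp risk bounds for Fréchet means of arbitrary measurable images of Gaussian sequences.

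## 1. Introduction

A screening rule is useful when it keeps the important features and discards most of the others. For a real response, the second property rests on a sum rule. The variance shares explained by independent features add up to at most one (Sobol', 1993). For correlated features, the size of the screened set is controlled by the largest eigenvalue of their covariance matrix (Fan and Lv, 2008; Fan and Song, 2010). Nonlinear versions are available for overlapping groups (Efron and Stein, 1981; Madiman and Barron, 2007) and for Gaussian designs (Gebelein, 1941; Guo and Zhang, 2022). All of these results use orthogonal projections.

Chen et al. (2026) screen with the Fréchet correlation coefficient of He et al. (2026), which needs only a metric. Their metric dependence screening (MDS) is applied in two directions. In one, many object valued assets are scored against a sliced target. In the other, many correlated Gaussian features are scored against one object valued response. They prove sure screening and rank consistency, and Xu et al. (2026) prove such properties for a related procedure based on global Fréchet regression. These theorems do not bound the number of features that can have a large score.

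We ask whether explained Fréchet variation obeys a sum rule. In a Hilbert space, and on a Hadamard manifold, one can take logarithms at the Fréchet mean and quote the Euclidean result. That argument is unavailable in singular spaces such as phylogenetic tree space (Billera et al., 2001). It also proves a statement that is false in general, since it needs only pairwise independence (Section 4.2). Nevertheless, the Euclidean constants survive in every Hadamard space for the standard designs.

The closest results concern Fréchet means. Dimension free risk bounds for independent observations are due to Le Gouic et al. (2023), Brunel and Serres (2025) and Schötz (2026). Rico and Schötz (2026) treat dependent observations by coupling. Their bound for Gaussian sequences involves the absolute covariances and covers bi-Lipschitz images. We obtain a bound in terms of the largest eigenvalue that covers all measurable images.

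The paper makes four contributions.

- **Conceptually**, the sum rule for independent features is shown to characterize nonpositive curvature.
- **Methodologically**, alternating conditional Fréchet means are shown never to decrease the coefficient. A bound on their long run decay therefore becomes a one step inequality with no loss in the constant.
- **Theoretically**, Bessel, Shearer and Gaussian Brascamp–Lieb type variance inequalities are proved with optimal constants in all Hadamard spaces.
- **Operationally**, the screened set is bounded in size, and a retention guarantee is obtained without a minimal signal condition.

The method has linear ancestors. Alternating conditional expectations go back to Breiman and Friedman (1985). Passing from contraction on a dense class to a spectral bound is familiar for reversible chains (Ollivier, 2009), where it relies on self-adjointness. Theorem 1 replaces that step. Monotone Rayleigh quotients also appear in power methods for homogeneous functionals (Hein and Bühler, 2010). For earlier estimates on nonlinear Markov operators, see Mendel and Naor (2013) and Kokubo and Kuwae (2015).

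Section 2 fixes the objects and the iteration. Section 3 states the results, Section 4 gives exact examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Setup: objects and scores

Let $(\mathcal H,d)$ be a complete separable metric space. Random objects in $\mathcal H$ have finite second moments, and conditioning variables take values in Polish spaces. For an object $U$ and a variable $A$, put

$$
V(U)=\inf_{z\in\mathcal H}\mathbb E\,d^2(U,z),\qquad
R(U\mid A)=\inf_{g}\mathbb E\,d^2(U,g(A)),
$$

where $g$ ranges over measurable maps. When $V(U)>0$, the metric dependence coefficient is

$$
\rho(U\mid A)=1-\frac{R(U\mid A)}{V(U)}.
$$

The space is *Hadamard* if it is geodesic and every geodesic $(\gamma_t)_{0\le t\le1}$ satisfies

$$
d^2(z,\gamma_t)\le(1-t)d^2(z,\gamma_0)+t\,d^2(z,\gamma_1)-t(1-t)d^2(\gamma_0,\gamma_1)\tag{1}
$$

for all $z$. Every object $U$ then has a unique Fréchet mean $\mathbf b(U)$. For all $z$ and all jointly distributed $U,U'$,

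$$
\mathbb E\,d^2(U,z)\ge V(U)+d^2(z,\mathbf b(U)),\tag{2}
$$

$$
d(\mathbf b(U),\mathbf b(U'))\le\mathbb E\,d(U,U').\tag{3}
$$

See Sturm (2003, Propositions 4.3 and 4.4, Theorem 6.3). We also write $\mathbf b(P)$ and $V(P)$ for a law $P$. The mean $\mathbf b(U\mid A)$ of the conditional law attains $R(U\mid A)$.

By Berg and Nikolaev (2008), a complete geodesic space is Hadamard if and only if all quadruples satisfy

$$
d^2(z_1,z_3)+d^2(z_2,z_4)\le d^2(z_1,z_2)+d^2(z_2,z_3)+d^2(z_3,z_4)+d^2(z_4,z_1).\tag{4}
$$

### 2.2. Alternating conditional means

Let $\mathcal H$ be Hadamard and fix two variables $A,B$. Starting from $U_0=f(A)$, define

$$
U_1=\mathbf b(U_0\mid B),\qquad U_2=\mathbf b(U_1\mid A),\qquad U_3=\mathbf b(U_2\mid B),\quad\ldots
$$

Write $\rho_j=\rho(U_j\mid B)$ for even $j$ and $\rho_j=\rho(U_j\mid A)$ for odd $j$. The maximal coefficient is

$$
r(A,B)=\sup\{\rho(f(A)\mid B):V(f(A))>0\},
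$$

with $\sup\emptyset=0$. For $\mathcal H=\mathbb R$, this is the squared maximal correlation of Rényi (1959).

### 2.3. Sample scores

Let $Y$ be an object valued response with $V(Y)>0$, and let $X=(X_1,\ldots,X_p)$ be the features. Partition the range of each $X_k$ into at most $M$ fixed cells. Let $\rho_M^k$ be the coefficient of $Y$ given the cell containing $X_k$, so that $\rho_M^k\le\rho(Y\mid X_k)$.

From $n$ observations, MDS computes

$$
\widehat\rho^{\,k}=1-\widehat R^k/\widehat V.
$$

Here $\widehat V$ is the empirical Fréchet variance of the responses, and $\widehat R^k$ is the frequency weighted average of their within cell Fréchet variances. We set $\widehat\rho^{\,k}=0$ if $\widehat V=0$. The rule keeps either the scores above a threshold or a fixed number of the largest scores.

## 3. Theoretical properties

We begin with the conditions on the geometry and the design. Fix positive weights $w_1,\ldots,w_p$ with sum one.

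**Assumption 1.** The space $\mathcal H$ is a separable Hadamard space.

**Assumption 2.** One of the following holds, and defines the number $\theta$.

(i) *Overlapping groups.* There are independent variables $\xi_1,\ldots,\xi_N$ and sets $S_k$ with $X_k=(\xi_i)_{i\in S_k}$. Put $\theta=\max_i\sum_{k:\,i\in S_k}w_k$.

(ii) *Gaussian features.* The vector $X$ is Gaussian with covariance $\Sigma$, and each block satisfies $X_k\sim N(0,I_{D_k})$. Put $W=\operatorname{diag}(w_kI_{D_k})$ and $\theta=\lambda_{\max}(W^{1/2}\Sigma W^{1/2})$.

(iii) *Transport condition.* Each $X_k$ has a finite second moment in a complete separable metric space $(\mathcal S_k,d_k)$. There are constants $C_{jk}\ge0$ and versions of the conditional laws with the following property. For all $j$ and all $x,x'\in\mathcal S_j$, the laws of $X$ given $X_j=x$ and given $X_j=x'$ have a coupling $(T,T')$ with
$$\mathbb E\,d_k(T_k,T_k')\le C_{jk}\,d_j(x,x')\quad\text{for every }k.$$
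Let $\theta$ be the spectral radius of the matrix $(C_{jk}w_k)$.

Condition (iii) is the transport sensitivity of Rico and Schötz (2026). Here it is imposed on the features, in metrics that need have no relation to $\mathcal H$. It covers stationary reversible Markov chains that contract the $1$-Wasserstein distance by a factor $\vartheta<1$, with $C_{jk}=\vartheta^{|j-k|}$.

The first result identifies the maximal coefficient with a decay rate. It uses no assumption on the design.

**Theorem 1.** *Under Assumption 1, suppose $V(U_0)>0$ and $\rho_0>0$. Then $v_j=V(U_{j+1})/V(U_j)$ is well defined for every $j$, and*

$$
0<v_j\le\rho_j,\qquad \rho_{j+1}\ge\rho_j+\frac{(\rho_j-v_j)^2}{4v_j}.\tag{5}
$$

*Consequently,*

$$
\rho_0\le\lim_{j\to\infty}\rho_j=\lim_{j\to\infty}V(U_j)^{1/j}.\tag{6}
$$

*Moreover, $r(A,B)=r(B,A)$ for all $A$ and $B$.*

A bound $V(U_j)\le c\,\theta^j$ therefore gives $\rho_0\le\theta$, however large $c$ is. This is what removes the dimension from the main result.

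**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) Every response $Y$ with $V(Y)>0$, jointly distributed with $X$, satisfies*

$$
\sum_{k=1}^p w_k\,\rho(Y\mid X_k)\le\theta.
$$

*(b) Let $Z_k=m_k(X_k)$ be any square integrable objects. Put $\overline P=\sum_kw_k\operatorname{Law}(Z_k)$ and $\widehat P=\sum_kw_k\delta_{Z_k}$. Then*

$$
\mathbb E\,V(\widehat P)\ge(1-\theta)V(\overline P),\qquad
\mathbb E\,d^2\bigl(\mathbf b(\widehat P),\mathbf b(\overline P)\bigr)\le\theta\,V(\overline P).
$$

*If $\mathcal H$ has at least two points, the constant in (a) is optimal for every design in (ii), and for every design in (i) with nonconstant inputs.*

For equal weights, write $\Lambda=p\theta$. Part (a) becomes

$$
\sum_{k=1}^p\rho(Y\mid X_k)\le\Lambda,\qquad
\Lambda=\begin{cases}
1&\text{for independent features},\\
\lambda_{\max}(\Sigma)&\text{for Gaussian features}.
\end{cases}\tag{7}
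$$

For the Markov chains above, $\Lambda\le(1+\vartheta)/(1-\vartheta)$. Taking the sets $S_k$ to be the complements of singletons gives the Efron–Stein inequality for Fréchet variance with constant one:

$$
V(Y)\le\sum_{i=1}^NR(Y\mid\xi_{-i}).
$$

The curvature assumption cannot be weakened within geodesic spaces, even for two binary features.

**Theorem 3.** *Let $\mathcal H$ be a complete separable geodesic space, and let $X_1,X_2$ be independent fair coins. Then $\mathcal H$ is Hadamard if and only if*

$$
\rho(Y\mid X_1)+\rho(Y\mid X_2)\le1
$$

*for every nonconstant $Y=f(X_1,X_2)$.*

The sum rule now gives size control for MDS.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with equal weights, $\mathcal H$ has diameter $\Delta<\infty$, and the $n$ observations of $(Y,X)$ are independent and identically distributed. For $x>0$, put*

$$
\varepsilon=\frac{2\Delta^2}{V(Y)}\left(\sqrt{\frac{x}{2n}}+\frac Mn\right).
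$$

*With probability at least $1-2(p+1)e^{-x}$, both of the following hold.*

*(a) For every $t>\varepsilon$, at most $\Lambda/(t-\varepsilon)$ features have $\widehat\rho^{\,k}\ge t$.*

*(b) For every $s\le p$, the $s$ highest ranked features include each $k$ with $\rho_M^k>\Lambda/s+2\varepsilon$.*

Independence over time is used only to show that $\max_k|\widehat\rho^{\,k}-\rho_M^k|\le\varepsilon$. Both conclusions hold on any event where this uniform bound holds.

We last consider the portfolio direction, where the assets are the objects and the target is sliced. The target may be built from the assets themselves, as the Sharpe sorted portfolio of Chen et al. (2026) is. A simpler argument applies here, and pairwise dependence suffices.

**Theorem 4.** *Let $Z_1,\ldots,Z_p$ be nonconstant objects in separable Hadamard spaces. Suppose that*

$$
\operatorname{Var}\Bigl(\sum_kh_k(Z_k)\Bigr)\le\Lambda_0\sum_k\operatorname{Var}h_k(Z_k)
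$$

*for all square integrable real functions $h_k$. Then every variable $J$ with at most $M$ values satisfies*

$$
\sum_{k=1}^p\rho(Z_k\mid J)\le(M-1)\Lambda_0.
$$

Pairwise independent assets have $\Lambda_0=1$. With eight slices, their sliced population scores total at most seven, whatever the target. Equality holds for the seven nonconstant Walsh functions of a uniform $J\in\{0,1\}^3$.

## 4. Examples

### 4.1. Gaussian setting

The simulation designs of Chen et al. (2026) have feature correlations $\sigma^{|j-k|}$, so $\Lambda\le(1+\sigma)/(1-\sigma)$. At $\sigma=0.5$, the scores sum to at most $3$ for every $p$ and every Hadamard valued response. Their smallest screening size is $37$. The top $37$ population scores therefore include every score above $3/37$.

Theorem 2(b) also improves on bounds through absolute covariances. Let $Q$ be a symmetric conference matrix of order $n$. It has zero diagonal, entries $\pm1$ elsewhere, and $Q^2=(n-1)I$. Put $\Sigma=I+Q/\sqrt{n-1}$, so that $\lambda_{\max}(\Sigma)=2$. For $X\sim N(0,\Sigma)$ and any square integrable measurable image $Z_k=m(X_k)$, the empirical Fréchet mean has risk at most $2V(Z_1)/n$.

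The Gaussian transport bound of Rico and Schötz (2026) is proportional to $n^{-2}\sum_{j,k}|\Sigma_{jk}|$, which is of order $n^{-1/2}$ here. It also requires $m$ to be bi-Lipschitz.

### 4.2. Singular setting

**Without nonpositive curvature, all $p$ independent features can be strong.** Let $p\ge2$. Join each $x\in\{\pm1\}^p$ by unit edges to the $p$ additional vertices $(k,x_k)$, and let $\mathcal H$ be the resulting metric graph. Take $Y=X$ uniform on $\{\pm1\}^p$. Predicting $Y$ by $(k,X_k)$ gives $R(Y\mid X_k)\le1$.

Let $z$ lie at distance $t$ from $x$ on the edge to $(k,x_k)$. For $y\ne x$, we have $d(z,y)\ge2-t$ when $y_k=x_k$, and $d(z,y)\ge2+t$ otherwise. Hence $V(Y)\ge4-2^{2-p}\ge3$, and every feature has $\rho(Y\mid X_k)\ge2/3$.

**In Hadamard spaces, pairwise independence is not enough.** We use a cone of the kind studied by Izeki and Nayatani (2005) and Kondo (2012). Let $q\ge3$ be a prime power. Let $\Gamma$ be the incidence graph of the points and lines of $\mathbb F_q^2$, with edges of length $\pi/3$. Its shortest cycle has length $2\pi$. The Euclidean cone over $\Gamma$ is therefore Hadamard (Bridson and Haefliger, 1999, Theorem II.3.14). Its metric is

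$$
d^2(su,tu')=s^2+t^2-2st\cos\min\{\pi,d_\Gamma(u,u')\}.
$$

Let $y$ be uniform in $\mathbb F_q^2$, and let $Y$ be the point at radius one over $y$. Let $X_1,\ldots,X_{q+1}$ be the lines through $y$ in the $q+1$ directions. These features are pairwise independent.

Any $u\in\Gamma$ lies on an edge ending at some line $\ell$, and $d_\Gamma(y,u)\ge2\pi/3$ unless $y\in\ell$. The expected cosine is thus at most $1/q-(1-1/q)/2\le0$, which gives $V(Y)=1$. Predicting $Y$ by the point at radius $1/2$ over $X_k$ has squared error $3/4$. Hence every feature has $\rho(Y\mid X_k)\ge1/4$.

In a Hilbert space these scores would sum to at most one. Theorem 2 thus cannot follow from a general comparison with real valued responses.

## 5. Conclusion

Explained Fréchet variation obeys the Euclidean sum rules for independent, overlapping and Gaussian features in every Hadamard space. Among complete geodesic spaces, the rule for independent features holds only in these spaces. It limits the number of features that MDS can retain and gives sharp bounds for Fréchet means of dependent objects.

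For Hilbertian metrics, including the point-curve metric, the population inequalities reduce to classical ones. The new cases are the singular spaces. We have not determined whether $r(A,B)$ tensorizes over independent pairs, or which bounds hold on small convex sets of positive curvature.

## Appendix. Proofs

### A.1. Proof of Theorem 1

By symmetry of the construction, it suffices to prove (5) for $j=0$ and then iterate. Rescale the metric so that $V(U_0)=1$. Write $\rho=\rho_0$ and $v=V(U_1)$. Then $\mathbb E\,d^2(U_0,U_1)=1-\rho$.

Apply (2) conditionally on $B$ with $z=\mathbf b(U_0)$, and take expectations:

$$
1\ge(1-\rho)+\mathbb E\,d^2(U_1,\mathbf b(U_0))\ge1-\rho+v.
$$

Thus $v\le\rho$. If $v=0$, then $U_1$ is constant, so $1-\rho\ge V(U_0)=1$. This is excluded, and hence $v>0$.

Let $c=\mathbf b(U_1)$, and let $U^t$ be the point at fraction $t$ along the geodesic from $c$ to $U_0$. It is a function of $A$. Since $\mathbb E\,d^2(c,U_0)\ge1$, inequality (1) gives

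$$
\begin{aligned}
(1-\rho_1)v\le\mathbb E\,d^2(U_1,U^t)&\le(1-t)v+t(1-\rho)-t(1-t)\\
&=v-t(v+\rho)+t^2.
\end{aligned}
$$

Choose $t=(v+\rho)/2\in[0,1]$. Then

$$
\rho_1\ge\frac{(v+\rho)^2}{4v}=\rho+\frac{(\rho-v)^2}{4v},
$$

which proves (5).

The sequence $\rho_j$ is nondecreasing and bounded by one, so it has a limit $\rho_\infty>0$. By (5),

$$(\rho_j-v_j)^2\le4(\rho_{j+1}-\rho_j)\to0.$$

Hence $v_j\to\rho_\infty$, and (6) follows from $V(U_j)=V(U_0)\prod_{i<j}v_i$.

Finally, $\rho_0\le\rho_1\le r(B,A)$ whenever $\rho_0>0$. Taking the supremum gives $r(A,B)\le r(B,A)$. Exchanging $A$ and $B$ gives equality. ∎

### A.2. Proof of Theorem 2

**Step 1: reduction to one maximal coefficient.** Let $K$ be independent of $(Y,X)$ with $\Pr(K=k)=w_k$, and put $B=(K,X_K)$. We claim that both parts follow from

$$
r(B,X)\le\theta.\tag{8}
$$

For (a), note that $\rho(Y\mid B)=\sum_kw_k\rho(Y\mid X_k)$. We may assume this is positive. Apply Theorem 1 with $A=(Y,X)$ and $U_0=Y$. The conditional law of $B$ given $(Y,X)$ depends only on $X$, so

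$$
\rho(Y\mid B)\le\rho(U_1\mid Y,X)=\rho(U_1\mid X)\le r(B,X).
$$

For (b), we may assume $V(\overline P)>0$. The object $Z_K$ is a function of $B$, with $V(Z_K)=V(\overline P)$ and $R(Z_K\mid X)=\mathbb E\,V(\widehat P)$. Thus (8) gives the first inequality. Applying (2) to $\widehat P$ gives

$$
V(\overline P)\ge\mathbb E\,V(\widehat P)+\mathbb E\,d^2\bigl(\mathbf b(\widehat P),\mathbf b(\overline P)\bigr),
$$

and the second inequality follows.

**Step 2: the iteration.** A function of $B$ has the form $m_K(X_K)$ for a family $m=(m_k)$. Start the iteration of Section 2.2 from this object, conditioning first on $X$. The first two steps produce

$$
f(x)=\mathbf b\Bigl(\sum_kw_k\delta_{m_k(x_k)}\Bigr),\qquad
m_k'(X_k)=\mathbf b\bigl(f(X)\mid X_k\bigr).
$$

By (3),

$$
d(f(x),f(x'))\le\sum_kw_k\,d(m_k(x_k),m_k(x_k')).\tag{9}
$$

Let $m^{(j)}$ be the family after $j$ rounds, and let $f^{(j)}$ be its associated map. Then $U_{2j+1}=f^{(j)}(X)$.

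Both $V^{1/2}$ and $R(\,\cdot\mid X)^{1/2}$ are distances to subsets of the $L^2$ space of objects. Hence $\rho(\,\cdot\mid X)$ is $L^2$ continuous where $V>0$. By (6), it suffices for (8) to show

$$
\limsup_{j\to\infty}V\bigl(f^{(j)}(X)\bigr)^{1/(2j)}\le\theta\tag{10}
$$

for a dense class of initial families.

In cases (ii) and (iii) we use bounded Lipschitz maps. To see that they are dense, first approximate by a map taking finitely many values $a_l$ on Borel sets $E_l$. Approximate $(\mathbf 1_{E_l})_l$ in $L^2$ by a Lipschitz probability vector $(\phi_l)_l$. By (3), the map $x\mapsto\mathbf b(\sum_l\phi_l(x)\delta_{a_l})$ is bounded, Lipschitz, and close to the finitely valued map.

**Step 3: overlapping groups.** Let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate redrawn independently. For an object $g(\xi)$, put

$$
\mathcal D_i(g)=\bigl\{\mathbb E\,d^2(g(\xi),g(\xi^{(i)}))\bigr\}^{1/2}.
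$$

If $i\notin S_k$, then $\mathcal D_i(m_k')=0$. If $i\in S_k$, apply (3) using the same coordinates outside $S_k$ in both conditional laws. Jensen's inequality then gives $\mathcal D_i(m_k')\le\mathcal D_i(f)$. By (9) and Minkowski's inequality,

$$
\mathcal D_i(f^{(j+1)})\le\sum_{k:\,i\in S_k}w_k\,\mathcal D_i(f^{(j)})\le\theta\,\mathcal D_i(f^{(j)}).
$$

Let $\xi'$ be an independent copy of $\xi$. Replacing the coordinates one at a time shows that

$$
V(g(\xi))^{1/2}\le\bigl\{\mathbb E\,d^2(g(\xi),g(\xi'))\bigr\}^{1/2}\le\sum_i\mathcal D_i(g).
$$

Thus $V(f^{(j)}(X))^{1/2}\le\theta^j\sum_i\mathcal D_i(f^{(0)})$, which proves (10).

**Step 4: Gaussian features.** First suppose that $\Sigma$ is nonsingular. We use the following theorem of Kirchheim (1994). If $g:\mathbb R^D\to\mathcal H$ is Lipschitz, then for almost every $x$ there is a seminorm $q_x$ with

$$
d(g(y),g(z))=q_x(y-z)+o(|y-x|+|z-x|).
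$$

As in Korevaar and Schoen (1993), this seminorm is Euclidean. Indeed, apply (4) to the images of $x$, $x+tu$, $x+tu+tv$ and $x+tv$, and let $t\downarrow0$. This gives

$$
q_x(u+v)^2+q_x(u-v)^2\le2q_x(u)^2+2q_x(v)^2.
$$

Substituting $(u+v,u-v)$ for $(u,v)$ gives the reverse inequality. Hence $q_x(u)^2=u^\top G_g(x)u$ for a bounded measurable field of positive semidefinite matrices $G_g$.

Define the energy of a Lipschitz family by

$$
\mathcal E(m)=\sum_kw_k\,\mathbb E\operatorname{tr}G_{m_k}(X_k).
$$

Vary only the $k$th block in (9). The $k$th diagonal block of $G_f(x)$ is then at most $w_k^2G_{m_k}(x_k)$ almost everywhere. Since $X$ has a density,

$$
\mathbb E\operatorname{tr}\bigl(W^{-1}G_f(X)\bigr)\le\mathcal E(m).\tag{11}
$$

Let $\Sigma_k$ be the $k$th block column of $\Sigma$. The residual $\zeta_k=X-\Sigma_kX_k$ is independent of $X_k$, so

$$
m_k'(z)=\mathbf b\bigl(f(\Sigma_kz+\zeta_k)\bigr).
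$$

By (3), this map is bounded and Lipschitz, and

$$
d\bigl(m_k'(z+tu),m_k'(z)\bigr)\le\mathbb E\,d\bigl(f(\Sigma_kz+\zeta_k+t\Sigma_ku),f(\Sigma_kz+\zeta_k)\bigr).
$$

By Fubini's theorem, for almost every $z$ the point $\Sigma_kz+\zeta_k$ is almost surely a point of metric differentiability of $f$. Divide by $t$ and let $t\downarrow0$. Dominated convergence and Jensen's inequality give

$$
u^\top G_{m_k'}(z)u\le\mathbb E\bigl[u^\top\Sigma_k^\top G_f(X)\Sigma_ku\mid X_k=z\bigr].
$$

Sum over an orthonormal basis, take expectations, and sum over $k$ with weights $w_k$. Now

$$
\sum_kw_k\Sigma_k\Sigma_k^\top=\Sigma W\Sigma
=W^{-1/2}\bigl(W^{1/2}\Sigma W^{1/2}\bigr)^2W^{-1/2}\preceq\theta^2W^{-1}.
$$

Together with (11), this yields

$$
\mathcal E(m')\le\mathbb E\operatorname{tr}\bigl(\Sigma W\Sigma\,G_f(X)\bigr)\le\theta^2\mathcal E(m).\tag{12}
$$

To bound the variance by the energy, we use the Maurey–Pisier rotation (Pisier, 1986). For an independent copy $X'$, put $X_\varphi=X\cos\varphi+X'\sin\varphi$ on $[0,\pi/2]$. For each $\varphi$, the derivative $\dot X_\varphi$ is an independent copy of $X_\varphi$.

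The curve $f(X_\varphi)$ is Lipschitz. By Fubini's theorem, its squared metric speed almost surely equals $\dot X_\varphi^\top G_f(X_\varphi)\dot X_\varphi$ for almost every $\varphi$. Bound the distance between its endpoints by its length, and apply Cauchy–Schwarz:

$$
V(f(X))\le\mathbb E\,d^2(f(X),f(X'))\le\frac{\pi^2}{4}\mathbb E\operatorname{tr}\bigl(\Sigma G_f(X)\bigr)\le\frac{\pi^2}{4}\theta\,\mathcal E(m).
$$

The last step uses $\Sigma\preceq\theta W^{-1}$ and (11). Iterating (12) proves (10).

For singular $\Sigma$, replace $X$ by $\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,\eta$, where $\eta$ is an independent standard Gaussian vector. For a bounded Lipschitz family, $\overline P$ is unchanged, while $\mathbb E\,V(\widehat P)$ and $\theta$ converge as $\epsilon\downarrow0$. Thus $\rho(m_K(X_K)\mid X)\le\theta$ passes to the limit. Density gives (8).

**Step 5: transport condition.** Let $L_k$ be the Lipschitz constant of $m_k$. By (3), (9) and the assumed coupling, $m_j'$ has Lipschitz constant at most $\sum_kC_{jk}w_kL_k$. The vector of constants is therefore multiplied by at most the matrix $(C_{jk}w_k)$ in each round. For fixed points $o_k\in\mathcal S_k$, (9) also gives

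$$
V(f(X))^{1/2}\le\sum_kw_kL_k\bigl\{\mathbb E\,d_k^2(X_k,o_k)\bigr\}^{1/2}.
$$

The spectral radius formula proves (10).

**Step 6: optimality.** Fix a nontrivial geodesic segment. Projection onto it is $1$-Lipschitz, so objects on the segment have the same coefficients as the corresponding real variables.

In (i), let $Y$ be a nonconstant function of an input $\xi_i$ that attains the maximum defining $\theta$. Then $\rho(Y\mid X_k)=\mathbf 1\{i\in S_k\}$, and equality holds.

In (ii), let $e$ be a unit top eigenvector of $W^{1/2}\Sigma W^{1/2}$. The real response $e^\top W^{1/2}X$ has variance $\theta$. The weighted sum of its explained variances is $e^\top(W^{1/2}\Sigma W^{1/2})^2e=\theta^2$, so equality holds. Its truncations can be rescaled into the segment, and their coefficients converge to those of the untruncated response. ∎

### A.3. Proof of Theorem 3

If $\mathcal H$ is Hadamard, the inequality follows from (7). Conversely, let $Y$ take the values $z_1,z_2,z_3,z_4$ at $(0,0),(1,0),(1,1),(0,1)$. We may assume these values are not all equal.

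In a geodesic space, the uniform law on $\{z,z'\}$ has Fréchet variance $d^2(z,z')/4$. Hence $R(Y\mid X_1)+R(Y\mid X_2)$ is one eighth of the right side of (4). Also $d^2(z_1,z)+d^2(z_3,z)\ge d^2(z_1,z_3)/2$ for every $z$, and likewise for $z_2,z_4$. So $V(Y)$ is at least one eighth of the left side of (4).

The hypothesis says that $V(Y)\le R(Y\mid X_1)+R(Y\mid X_2)$. This gives (4), and the theorem of Berg and Nikolaev applies. ∎

### A.4. Proof of Corollary 1

Put $V=V(Y)$ and $R^k=(1-\rho_M^k)V$. For $j$ independent observations from a law $P$, the expected empirical Fréchet variance lies in $[(1-1/j)V(P),V(P)]$. The lower bound is Theorem 2(b), and the upper bound follows by evaluating at $\mathbf b(P)$. Apply this in each cell, conditionally on the cell labels:

$$
R^k-M\Delta^2/n\le\mathbb E\widehat R^k\le R^k.
$$

The quantity $n\widehat R^k$ is an infimum, over cell centers, of a sum of $n$ terms in $[0,\Delta^2]$. Changing one observation changes it by at most $\Delta^2$. The same statements hold for $\widehat V$, with one cell.

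By McDiarmid's inequality and a union bound, with the stated probability,

$$
|\widehat V-V|\le\varepsilon V/2,\qquad\max_k|\widehat R^k-R^k|\le\varepsilon V/2.
$$

Since $0\le\widehat R^k\le\widehat V$,

$$
|\widehat\rho^{\,k}-\rho_M^k|\le\frac{|\widehat V-V|+|\widehat R^k-R^k|}{V}\le\varepsilon.
$$

Part (a) now follows from $\sum_k\rho_M^k\le\Lambda$. For (b), suppose $k$ is omitted. Then $s$ other features have sliced coefficient at least $\rho_M^k-2\varepsilon>\Lambda/s$, which contradicts the same bound. ∎

### A.5. Proof of Theorem 4

Put $V_k=V(Z_k)$ and $\mu_k=\mathbf b(Z_k)$. Fix a value $j$ with $\pi_j=\Pr(J=j)>0$. Let $\gamma$ be the unit speed geodesic from $\mu_k$ to $\mathbf b(Z_k\mid J=j)$, and let $\ell$ be its length.

By (1), $t\mapsto d^2(z,\gamma(t))-t^2$ is convex. Write its right derivative at zero as $-2g_k(z)$, with $g_k=0$ if $\ell=0$. Then

$$
|g_k(z)|\le d(z,\mu_k),\qquad d^2(z,\mu_k)-d^2(z,\gamma(\ell))\le2\ell g_k(z)-\ell^2.
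$$

Minimality of $\mu_k$ and dominated convergence give $\mathbb E\,g_k(Z_k)\le0$. Thus $h_k=g_k(Z_k)-\mathbb E\,g_k(Z_k)$ satisfies $h_k\ge g_k(Z_k)$ and $\operatorname{Var}h_k\le V_k$.

With $e_{kj}=\mathbb E[h_k\mid J=j]$, the reduction in squared error on cell $j$ is at most $2\ell e_{kj}-\ell^2\le e_{kj}^2$. Hence

$$
\sum_k\rho(Z_k\mid J)\le\sum_j\pi_ja_j,\qquad a_j=\sum_ke_{kj}^2/V_k.
$$

For fixed $j$, the centered variable $H=\sum_ke_{kj}h_k/V_k$ has variance at most $\Lambda_0a_j$. Therefore

$$
\pi_ja_j=\operatorname{Cov}(H,\mathbf 1\{J=j\})\le\sqrt{\Lambda_0a_j\pi_j(1-\pi_j)}.
$$

This gives $\pi_ja_j\le\Lambda_0(1-\pi_j)$. Summing over $j$ completes the proof. ∎
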